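# Determination of the Summands of a Nonsmooth Cost Function by the Gradient Mapping-type Stationarity Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient mapping-type stationarity measure of Kume and Yamada is the scaled length of the shortest proximal subgradient step for a sum $F+\phi$. We ask how much of the pair $(F,\phi)$ is encoded in its values. For convex pairs with a supercoercive sum and a given $\phi$, we show that the measure at a single stepsize determines $F$ up to a constant if and only if $\phi$ is essentially smooth. For a given $F$, it determines $\phi$ below a sharp stepsize threshold. Our main result concerns the case where neither summand is given. Consider a possibly nonconvex and discontinuous cost function with an interior local minimizer of quadratic growth. If two decompositions of it with real-analytic $F$ have the same measure at all small stepsizes, then they differ only by the exchange of an affine function. For convex pairs, $C^\infty$ smoothness suffices, the sum need not be known, and the conclusion extends to constrained problems under almost every linear perturbation.

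**Keywords:** stationarity measure, gradient mapping, determination theorem, comparison principle, forward-backward envelope

**MSC Classification:** 49J52, 49J53, 90C25, 90C26

## 1 Introduction

A stationarity measure compresses the first-order information at a point into one nonnegative number, so one might expect it to lose most of the cost function. For the most familiar measure, the opposite is true. Boulmezaoud, Cieutat and Daniilidis [3] showed that a $C^2$ convex function $J$ that is bounded below is determined, up to a constant, by $\|\nabla J\|$.

Pérez-Aros, Salas and Vilches [9] extended this result to nonsmooth convex functions and the measure $\operatorname{dist}(0,\partial J(\cdot))$. Daniilidis and Salas [6] treated nonconvex functions whose values at critical points are known. Further developments include determination by the norm of the proximity operator [15], by the global slope [14] and by abstract descent moduli [5], as well as stability estimates [4]. All these results concern a measure attached to a single function.

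Splitting methods for $J=F+\phi$ use a measure attached to a *pair* of functions. For possibly nonsmooth $F$ and $\phi$ on a Euclidean space $\mathcal X$, Kume and Yamada [7] study

$$
\mathcal M_\gamma^{F,\phi}(x):=\operatorname{dist}\big(0,\mathcal G_\gamma^{F,\phi}(x)\big),\qquad
\mathcal G_\gamma^{F,\phi}(x):=\frac{x-\operatorname{prox}_{\gamma\phi}(x-\gamma\partial_{\rm L}F(x))}{\gamma},
\tag{1}
$$

where $\partial_{\rm L}$ is the limiting subdifferential. Under regularity assumptions, the points at which this measure vanishes for some $\gamma$ depend only on $J$ [7, Prop. 3.3]. Without those assumptions, they can depend on the decomposition [7, Rem. 3.4]. This raises a question about the remaining values of the measure:

> Do the values of $\mathcal M_\gamma^{F,\phi}$ determine $F$ and $\phi$?

One ambiguity is unavoidable: for an affine function $\ell$, the pairs $(F,\phi)$ and $(F+\ell,\phi-\ell+\text{const})$ have the same gradient mapping. We study the question under the following assumption.

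**Assumption 1.1 (Standing assumption).** In every pair $(F,\phi)$:

- (a) $F:\mathcal X\to\mathbb R$ is locally Lipschitz continuous;
- (b) $\phi:\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and prox-bounded with threshold $\gamma_\phi$, and all stepsizes lie in $(0,\gamma_\phi)$.

Our contributions are as follows.

1. For convex pairs with a supercoercive sum and a given $\phi$, one stepsize determines a possibly nonsmooth $F$ exactly when $\phi$ is essentially smooth (Theorem 3.2 and Corollary 3.3).
2. For a given $F$, one stepsize determines a convex $\phi$ under a sharp growth condition on $F$. For smooth $F$ and nonconvex $\phi$, the measure and the values of $\phi$ at its zeros determine the Moreau envelope of $\phi$ (Theorem 3.5).
3. The measures at all small stepsizes determine the decomposition itself, up to the exchange of an affine function (Theorem 4.1 and Corollary 4.2). Here $F$ is smooth, while $\phi$ can be nonconvex and discontinuous. To our knowledge, no earlier determination theorem recovers two functions from a stationarity measure.

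**Remark 1.2 (Relation to earlier determination theorems).** The arguments in [5, 6] use the fact that multiplying the cost by a factor larger than one increases the measure. This is false for (1); see Remark 3.4. We therefore prove the first result by a comparison argument in the range of the gradient mapping. The second result is obtained by a reduction to [6, 9]. The third rests on a blow-up at a minimizer and on analytic continuation in the stepsize.

Section 2 collects the tools we need. Section 3 treats a single stepsize, and Section 4 treats the family of small stepsizes. Section 5 concludes the paper, and Appendix A lists standard facts.

**Notation.** $B(x,r)$ is an open ball, and $\|h\|_M^2:=\langle Mh,h\rangle$ for a positive definite $M$. The convex subdifferential and the conjugate of $f$ are $\partial f$ and $f^*$. The Moreau envelope is ${}^\gamma\phi(z):=\min_y\{\phi(y)+\frac1{2\gamma}\|y-z\|^2\}$, and $\operatorname{prox}_{\gamma\phi}(z)$ is the corresponding set of minimizers. For a differentiable $f$, we write

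$$
\mathcal B_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .
$$

## 2 Preliminaries on nonsmooth analysis

**Definition 2.1 (Growth and smoothness).** Let $f$ be proper and lower semicontinuous.

- (a) Set $r(f):=\liminf_{\|x\|\to\infty}f(x)/\|x\|$. We call $f$ *supercoercive* if $r(f)=+\infty$.
- (b) $f$ has *quadratic growth* at $x^\star\in\operatorname{dom}f$ if $f(x)\ge f(x^\star)+a\|x-x^\star\|^2$ near $x^\star$ for some $a>0$.
- (c) A convex $f$ is *essentially smooth* if $\partial f$ is at most single-valued. In this case $\operatorname{dom}\partial f=\operatorname{int}(\operatorname{dom}f)$, and $f$ is $C^1$ on this set [10, Thms. 25.5 and 26.1].
- (d) $f$ is *twice differentiable* at a point if it is finite near that point and has a second-order Taylor expansion there.

The *slope* of a real-valued $f$ is $|\nabla f|(x):=\limsup_{y\to x}\max\{f(x)-f(y),0\}/\|x-y\|$.

**Fact 2.2 (Determination by slopes).**

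- (a) [9] Let $f_1,f_2$ be proper, lower semicontinuous, convex and bounded below. If $\operatorname{dist}(0,\partial f_1(x))=\operatorname{dist}(0,\partial f_2(x))$ for all $x$, then $f_1=f_2+\text{const}$.
- (b) [6] Let $f_1,f_2:\mathcal X\to\mathbb R$ be continuous with compact sublevel sets. If $|\nabla f_1|=|\nabla f_2|<+\infty$ everywhere, and $f_1=f_2$ wherever this slope vanishes, then $f_1=f_2$.

**Lemma 2.3 (Quadratic growth from the conjugate).** Let $J$ be proper, lower semicontinuous, and either convex or supercoercive. If $J^*$ is twice differentiable at $0$, then $x^\star:=\nabla J^*(0)$ minimizes $J$, and $J$ has quadratic growth at $x^\star$.

*Proof.* In both cases $\emptyset\ne\operatorname{argmin}J\subset\partial J^*(0)=\{x^\star\}$. For some $b>0$ and all small $\xi$, we have $J^*(\xi)\le-J(x^\star)+\langle x^\star,\xi\rangle+b\|\xi\|^2$. Insert $\xi=(x-x^\star)/(2b)$ into $J(x)\ge\langle\xi,x\rangle-J^*(\xi)$. ∎

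## 3 Determination of one summand from a single stepsize

Throughout this section, $\gamma$ is fixed.

### 3.1 Determination of $F$

For convex $F$ and $\phi$, define

$$
c(x,g):=\phi(x-\gamma g)-\langle g,x\rangle,\qquad
K(g):=\inf_{x\in\mathcal X}\{F(x)+c(x,g)\}\in[-\infty,+\infty).
\tag{2}
$$

Up to sign conventions, $K$ is a $c$-transform in the sense of optimal transport [16]. The shifted problem in (2) is of the kind used to study the range of the forward-backward displacement in [8]. What matters here is that $c$ does not depend on $F$.

**Lemma 3.1 (Inverse of the gradient mapping).** Let $F$ and $\phi$ be convex, $J:=F+\phi$ and $\mathcal G:=\mathcal G_\gamma^{F,\phi}$.

- (a) $g\in\mathcal G(x)$ if and only if $x$ attains the infimum in (2).
- (b) $K$ is upper semicontinuous, and $K(0)=\inf J$.
- (c) Let $\|g\|<r(J)$. Then $\mathcal G^{-1}(g)\neq\emptyset$, and $K$ is finite and continuous at $g$. If $g_n\to g$ and $x_n\in\mathcal G^{-1}(g_n)$, then $(x_n)$ is bounded and its cluster points lie in $\mathcal G^{-1}(g)$.

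*Proof.* (a) The identity $x-\gamma g=\operatorname{prox}_{\gamma\phi}(x-\gamma v)$ is equivalent to $g-v\in\partial\phi(x-\gamma g)$. Hence $g\in\mathcal G(x)$ if and only if $g\in\partial F(x)+\partial\phi(x-\gamma g)$. Since $F$ is finite, this is the optimality condition for (2).

(b) Put $f_g(y):=F(y+\gamma g)+\phi(y)-\langle g,y+\gamma g\rangle$. Then $K(g)=\inf_{y\in\operatorname{dom}\phi}f_g(y)$ is an infimum of continuous functions of $g$, and $f_0=J$.

(c) The recession function of $f_g$ is that of $J$ minus $\langle g,\cdot\rangle$. It is positive outside the origin, so $f_g$ has compact sublevel sets and attains its minimum.

Fix $y_0\in\operatorname{dom}\phi$ and $R>0$ such that $f_g\ge f_g(y_0)+1$ on the sphere $\|y-y_0\|=R$. The differences $f_{g_n}-f_g$ tend to zero uniformly on bounded subsets of $\operatorname{dom}\phi$. By convexity, all minimizers of $f_{g_n}$ therefore lie in $B(y_0,R)$ for large $n$. The remaining assertions follow from this uniform convergence and the lower semicontinuity of $f_g$. ∎

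**Theorem 3.2 (Comparison principle).** Let $\phi$ be convex and essentially smooth, and let $F_1,F_2$ be convex. Set $J_i:=F_i+\phi$, assume $r(J_2)>0$, and let

$$
\Omega:=\{x\in\mathcal X\mid \mathcal M_\gamma^{F_2,\phi}(x)<r(J_2)\}.
$$

If $\mathcal M_\gamma^{F_1,\phi}\le\mathcal M_\gamma^{F_2,\phi}$ on $\Omega$, then $J_1$ is bounded below and

$$
(x\in\Omega)\qquad F_1(x)-\inf J_1\le F_2(x)-\inf J_2 .
$$

If $J_2$ is supercoercive, then $\Omega=\mathcal X$.

*Proof.* Let $K_i$, $\mathcal G_i$ and $\mathcal M_i$ correspond to $(F_i,\phi)$. By Lemma 3.1, $\Omega\neq\emptyset$, and $D:=K_1-K_2$ is upper semicontinuous on $B(0,r(J_2))$ with values in $[-\infty,+\infty)$. We first observe that

$$
(\forall x\in\Omega,\ \exists g'\in\mathcal X)\qquad
\|g'\|\le\mathcal M_2(x)\quad\text{and}\quad F_1(x)-F_2(x)\le D(g').
\tag{3}
$$

Indeed, let $g'$ be an element of least norm in the compact set $\mathcal G_1(x)$. Then $\|g'\|=\mathcal M_1(x)\le\mathcal M_2(x)$. Moreover, $K_1(g')=F_1(x)+c(x,g')$ by Lemma 3.1(a), whereas $K_2(g')\le F_2(x)+c(x,g')$.

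Fix $x_0\in\Omega$ and $\epsilon>0$. Let $\bar g$ maximize $D-\epsilon\|\cdot\|$ over the closed ball of radius $\mathcal M_2(x_0)$ centered at the origin. By (3), $D(\bar g)$ is finite. We show that $\bar g=0$.

Suppose $\bar g\ne0$. Take $t_n\searrow0$ in $(0,1)$, set $g_n:=(1-t_n)\bar g$, and choose $x_n\in\mathcal G_2^{-1}(g_n)$. By Lemma 3.1(c), we may assume $x_n\to\bar x\in\mathcal G_2^{-1}(\bar g)$. Since $\bar x-\gamma\bar g\in\operatorname{dom}\partial\phi$, essential smoothness implies that $c$ is $C^1$ near $(\bar x,\bar g)$.

For large $n$, the definition of $K_1$ and the minimality of $x_n$ and $\bar x$ give

$$
\begin{aligned}
F_1(x_n)&\ge K_1(\bar g)-c(x_n,\bar g),\\
F_2(x_n)+c(x_n,g_n)&\le F_2(\bar x)+c(\bar x,g_n)=K_2(\bar g)-c(\bar x,\bar g)+c(\bar x,g_n).
\end{aligned}
$$

Subtracting, we get

$$
F_1(x_n)-F_2(x_n)\ge D(\bar g)+\big[c(x_n,g_n)-c(x_n,\bar g)\big]-\big[c(\bar x,g_n)-c(\bar x,\bar g)\big].
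$$

Each bracket equals $-t_n\langle\nabla_gc(\bar x,\bar g),\bar g\rangle+o(t_n)$, so the right-hand side is $D(\bar g)+o(t_n)$.

Since $\mathcal M_2(x_n)\le\|g_n\|$, we can apply (3) at $x_n$. This yields $g_n'$ with $\|g_n'\|\le(1-t_n)\|\bar g\|$ and

$$
D(g_n')-\epsilon\|g_n'\|\ge D(\bar g)-\epsilon\|\bar g\|+\epsilon t_n\|\bar g\|+o(t_n).
$$

For large $n$, this contradicts the maximality of $\bar g$.

Thus $\bar g=0$, and $D(0)=\inf J_1-\inf J_2$ is finite. By (3) at $x_0$, we have $F_1(x_0)-F_2(x_0)\le D(0)+\epsilon\mathcal M_2(x_0)$. Letting $\epsilon\searrow0$ completes the proof. ∎

**Corollary 3.3 (Characterization of essential smoothness).** For a convex $\phi$ and any $\gamma>0$, the following are equivalent.

- (i) $\phi$ is essentially smooth.
- (ii) If $F_1,F_2$ are convex, both $F_i+\phi$ are supercoercive, and $\mathcal M_\gamma^{F_1,\phi}=\mathcal M_\gamma^{F_2,\phi}$, then $F_1-F_2$ is constant.

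*Proof.* (i) ⇒ (ii): Apply Theorem 3.2 in both directions.

(ii) ⇒ (i): Suppose that $\partial\phi(\bar y)$ contains two points $w_1\ne w_2$. Set $F_i(x):=\frac1{2\gamma}\|x-\bar y\|^2-\langle w_i,x\rangle$, so that both sums are supercoercive. We have $x-\gamma\nabla F_i(x)=\bar y+\gamma w_i$, and $\operatorname{prox}_{\gamma\phi}$ maps this point to $\bar y$. Hence both measures equal $\|x-\bar y\|/\gamma$, although $F_1-F_2$ is not constant. ∎

**Remark 3.4 (Doubling the cost can decrease the measure).** On $\mathbb R^2$, let $\gamma=1$,

$$
F(x):=-2x_1-48x_2,\qquad \phi(x):=\tfrac{47}{2}x_2^2+\tfrac12\max\{x_1+8x_2-10,0\}^2 ,
$$

and $\widetilde F:=2F+\phi$. All three functions are convex and $C^1$, and $\widetilde F+\phi=2(F+\phi)$. One checks that $\operatorname{prox}_\phi(2,48)=(2,1)$ and $\operatorname{prox}_\phi(4,96)=(1,3/2)$. Therefore

$$
\mathcal M_1^{\widetilde F,\phi}(0)=\sqrt{13}/2<\sqrt5=\mathcal M_1^{F,\phi}(0).
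$$

In particular, $J\mapsto\mathcal M_\gamma^{J-\phi,\phi}$ is not a descent modulus in the sense of [5].

### 3.2 Determination of $\phi$

When the roles of the summands are exchanged, no smoothness of $\phi$ is needed, but the stepsize must be restricted.

**Theorem 3.5 (Determination of $\phi$).** Suppose $\mathcal M_\gamma^{F,\phi_1}=\mathcal M_\gamma^{F,\phi_2}$ on $\mathcal X$, and set $J_i:=F+\phi_i$.

- (a) Let $F,\phi_1,\phi_2$ be convex, and let $J_1,J_2$ be bounded below. If $\limsup_{\|x\|\to\infty}F(x)/\|x\|^2<1/(2\gamma)$, then $\phi_1=\phi_2+\text{const}$.
- (b) Let $\nabla F$ be $L$-Lipschitz continuous with $\gamma L<1$, and let $J_1,J_2$ have bounded sublevel sets. If $\phi_1=\phi_2$ on the zero set of the measure, then ${}^\gamma\phi_1={}^\gamma\phi_2$.

For a Lipschitz continuous convex $F$, the growth condition in (a) holds for every $\gamma>0$.

*Proof.* In both cases, the maximum

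$$
\widehat F(z):=\max_{x\in\mathcal X}\Big\{F(x)-\frac1{2\gamma}\|x-z\|^2\Big\}
$$

is attained on a compact set $X(z)$ that is locally bounded in $z$. We use $E_i:=\widehat F+{}^\gamma\phi_i$, a difference of Moreau envelopes as in [12].

(a) The function $\widehat F(z)=\sup_d\{F(z+d)-\|d\|^2/(2\gamma)\}$ is convex. By Fact A.2, $\partial\widehat F(z)$ is the convex hull of $(X(z)-z)/\gamma$.

Let $x\in X(z)$ and $v:=(x-z)/\gamma$. A smooth function with gradient $v$ touches the convex function $F$ from above at $x$, so $\partial F(x)=\{v\}$. Consequently $\mathcal G_\gamma^{F,\phi_i}(x)=\{v+\nabla{}^\gamma\phi_i(z)\}$, and

$$
\|v+\nabla{}^\gamma\phi_1(z)\|^2-\|v+\nabla{}^\gamma\phi_2(z)\|^2=0 .
$$

The left-hand side is affine in $v$, so the equality holds for all $v\in\partial\widehat F(z)$. Hence $\operatorname{dist}(0,\partial E_1(z))=\operatorname{dist}(0,\partial E_2(z))$.

Testing the maximum defining $\widehat F(z)$ at $y=\operatorname{prox}_{\gamma\phi_i}(z)$ gives $E_i(z)\ge J_i(y)$, so $E_i$ is bounded below. By Fact 2.2(a), ${}^\gamma\phi_1-{}^\gamma\phi_2$ is constant. The assertion follows by taking conjugates (Fact A.1(c)).

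(b) Now $X$ is the inverse of the homeomorphism $\mathrm{Id}-\gamma\nabla F$. Write $x=X(z)$ and $P_i:=\operatorname{prox}_{\gamma\phi_i}(z)$. By Facts A.1(b) and A.2, $E_i$ is locally Lipschitz continuous with directional derivative $E_i'(z;d)=\min_{y\in P_i}\langle x-y,d\rangle/\gamma$. This gives the first equality in

$$
|\nabla E_i|(z)=\max_{y\in P_i}\frac{\|x-y\|}{\gamma}=\limsup_{x'\to x}\mathcal M_\gamma^{F,\phi_i}(x').
\tag{4}
$$

In the second equality, "$\ge$" follows from Fact A.1(a). For "$\le$", let $y\in P_i$ be farthest from $x$; we may assume $y\ne x$. For $t>0$, put $z_t:=z+t(y-x)$. By monotonicity, every $y_t\in\operatorname{prox}_{\gamma\phi_i}(z_t)$ satisfies $\langle y_t-y,y-x\rangle\ge0$, and hence $\|y_t-x\|\ge\|y-x\|$. Taking $x'=X(z_t)$ and $t\searrow0$ proves (4).

By (4), $E_1$ and $E_2$ have the same slope. Where it vanishes, $P_1=P_2=\{x\}$, and so $E_1(z)=J_1(x)=J_2(x)=E_2(z)$. Finally, strong concavity of the problem defining $\widehat F$ gives

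$$
(y\in P_i)\qquad E_i(z)\ge J_i(y)+\tfrac12(\gamma^{-1}-L)\|x-y\|^2 .
$$

Thus $E_i$ has compact sublevel sets, and Fact 2.2(b) yields $E_1=E_2$. ∎

**Example 3.6 (Limits of a single stepsize).**

- (a) The strict inequality in Theorem 3.5(a) is needed. For $F=\|\cdot\|^2/(2\gamma)$, the measure equals $\|x\|/\gamma$ for every convex $\phi$ minimized at the origin.
- (b) If neither summand is given, one stepsize does not even determine the sum. For a convex $\phi$, the pairs $(0,\phi)$ and $({}^\gamma\phi,0)$ both have the measure $\|\nabla{}^\gamma\phi\|$.

## 4 Determination of the decomposition from small stepsizes

In view of Example 3.6(b), we now let the stepsize vary.

**Theorem 4.1 (Rigidity of the decomposition).** Let $J=F_1+\phi_1=F_2+\phi_2$ with $F_1,F_2\in C^\infty(\mathcal X)$. Suppose that, for some $\bar\gamma>0$,

$$
(\gamma\in(0,\bar\gamma),\ x\in\operatorname{dom}J)\qquad
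\mathcal M_\gamma^{F_1,\phi_1}(x)=\mathcal M_\gamma^{F_2,\phi_2}(x).
\tag{5}
$$

Then $F_2-F_1$ coincides with an affine function on $\operatorname{dom}J$ in each of the following cases.

- (a) $F_1,F_2$ are real-analytic, and $J$ has quadratic growth at some $x^\star\in\operatorname{int}(\operatorname{dom}J)$.
- (b) $J$ is convex and has quadratic growth at some $x^\star\in\operatorname{int}(\operatorname{dom}J)$.
- (c) $J$ is convex, and $J^*$ is twice differentiable at $0$.

Case (a) requires nothing of $\phi_1,\phi_2$ beyond Assumption 1.1; in particular, they need not be prox-regular. For convex pairs, equality of the sums is itself a consequence of equality of the measures.

**Corollary 4.2 (Determination of both summands).** Let $(F_1,\phi_1)$ and $(F_2,\phi_2)$ be convex pairs with $F_i\in C^\infty(\mathcal X)$ and with sums $J_i$ bounded below. Assume that $J_1$ satisfies (b) or (c) in Theorem 4.1. If the two measures coincide on $\mathcal X$ for all small $\gamma$, then there is an affine function $\ell$ such that

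$$
\phi_2=\phi_1-\ell+\text{const}\ \text{ on }\mathcal X,\qquad F_2=F_1+\ell\ \text{ on }\operatorname{dom}\phi_1 .
$$

*Proof.* Fix $x$, and let $f:=\phi_i+\langle\nabla F_i(x),\cdot\rangle$. Then $\mathcal M_\gamma^{F_i,\phi_i}(x)=\|\nabla{}^\gamma f(x)\|$, which tends to $\operatorname{dist}(0,\partial J_i(x))$ as $\gamma\searrow0$ by Fact A.1(c). Hence $J_2=J_1+\text{const}$ by Fact 2.2(a). Subtract this constant from $\phi_2$ and apply Theorem 4.1. ∎

**Remark 4.3 (The hypotheses on $J$ are generic).** If $J$ is supercoercive, then $J^*$ is finite and convex. By Alexandrov's theorem, it is twice differentiable almost everywhere. For almost every $v$, the function $J-\langle v,\cdot\rangle$ therefore satisfies (c) if $J$ is convex. By Lemma 2.3, it satisfies the growth condition in (a) if $J$ is real-valued.

### 4.1 Proof of Theorem 4.1

We begin with some normalizations. In case (c), let $x^\star$ be given by Lemma 2.3. In all cases, we may assume $x^\star=0$ and $J(0)=0$. The set $T_\gamma^i(x):=\operatorname{prox}_{\gamma\phi_i}(x-\gamma\nabla F_i(x))$ consists of the minimizers of

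$$
Q_i(y):=J(y)-\mathcal B_{F_i}(y,x)+\frac1{2\gamma}\|y-x\|^2 .
\tag{6}
$$

For $x\in\operatorname{dom}J$, this problem involves only the restrictions of the data to the span of $\operatorname{dom}J$. In case (c), we replace $\mathcal X$ by this span, so that $\operatorname{int}(\operatorname{dom}J)\ne\emptyset$. After exchanging an affine function in the second pair, we may also assume that

$$
u:=F_2-F_1\quad\text{satisfies}\quad u(0)=0,\ \ \nabla u(0)=0 .
$$

Our goal is to show that $u=0$ on $\operatorname{dom}J$.

The minimum value in (6) is the forward-backward envelope [13]. The next lemma recovers it from the measure by differentiating in the stepsize, as in De Giorgi's formula [1, Thm. 3.1.4].

**Lemma 4.4 (Sign conditions and localization).**

- (a) For $\gamma\in(0,\bar\gamma)$, $x\in\operatorname{dom}J$ and $y_i\in T_\gamma^i(x)$, we have
$$
\mathcal B_u(y_1,x)\le0\le\mathcal B_u(y_2,x).
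\tag{7}
$$
- (b) For every $R>0$, there is $\gamma_R>0$ such that $\|y\|\le3R$ whenever $\gamma\le\gamma_R$, $\|x\|\le R$ and $y\in T_\gamma^i(x)$.

*Proof.* (a) Let $e_i(s)$ be the minimum value in (6) for $\gamma=1/s$. This is a finite concave function of $s>1/\bar\gamma$. For each $y\in T^i_{1/s}(x)$, the number $\frac12\|y-x\|^2$ is a supergradient of $e_i$ at $s$.

Choosing $y$ nearest to $x$ and using (5), we see that $e_1$ and $e_2$ have a common supergradient at every point. Hence $e_1-e_2$ is constant. Both functions tend to $J(x)$ as $s\to\infty$ by Fact A.1(b), so $e_1=e_2$. Since $Q_2=Q_1-\mathcal B_u(\cdot,x)$, evaluating at $y_1$ and at $y_2$ gives (7).

(b) The inequality $Q_i(y)\le Q_i(0)$ and prox-boundedness give

$$
\frac{\|y\|^2-2\langle x,y\rangle}{2\gamma}\le\phi_i(0)-\phi_i(y)-\langle\nabla F_i(x),y\rangle\le b(1+\|y\|^2),
$$

where $b$ depends on $R$ but not on $\gamma$. If $\|y\|>3R$, the left-hand side is at least $\|y\|^2/(6\gamma)$. This is impossible for small $\gamma$. ∎

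The core of the proof is the following claim. We first deduce the theorem from it, and prove it in Section 4.2.

**Claim 4.5.** All derivatives of $u$ vanish at the origin.

*Proof of Theorem 4.1.* In case (a), Claim 4.5 and analyticity give $u=0$.

Consider cases (b) and (c), and fix $R>0$. By convexity and quadratic growth, there is $a>0$ with $J(y)\ge a\|y\|^2$ for $\|y\|\le3R$. Let $L>0$ be a Lipschitz constant of both $\nabla F_i$ on this ball, and fix $\gamma<\min\{\bar\gamma,\gamma_R,a/L^2\}$.

Let $\|x\|\le R$, $y\in T_\gamma^i(x)$ and $d:=x-y$. Optimality in (6) gives

$$
\xi:=d/\gamma+\nabla F_i(y)-\nabla F_i(x)\in\partial J(y).
$$

Thus $\langle\xi,y\rangle\ge J(y)\ge a\|y\|^2$, and

$$
\langle d,y\rangle\ge\gamma\big(a\|y\|^2-L\|d\|\|y\|\big)\ge\frac{\gamma a}2\|y\|^2-\frac{\gamma L^2}{2a}\|d\|^2 .
$$

Expanding $\|x\|^2=\|y+d\|^2$, we obtain $\|y\|\le\kappa\|x\|$ with $\kappa:=(1+\gamma a)^{-1/2}<1$.

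Let $C$ be the closure of $\operatorname{dom}J\cap B(0,R)$, which is compact and convex. By Lemma 4.4(a) and a passage to the limit, every $x\in C$ admits $y_1,y_2\in C$ satisfying (7) and $\|y_i\|\le\kappa\|x\|$.

Choose an integer $n>2/(1-\kappa)$. By Claim 4.5, $w(x):=u(x)/\|x\|^n$ extends continuously to the origin with value zero. Suppose that $|w|$ has a positive maximum over $C$, attained at $x$. Exchanging the two decompositions if necessary, we may assume $u(x)>0$. Then $|u(y_1)|\le w(x)\|y_1\|^n\le u(x)$, so (7) gives

$$
\langle\nabla u(x),x-y_1\rangle\le u(x)-u(y_1)\le2u(x).
$$

On the other hand, $\langle\nabla w(x),y_1-x\rangle\le0$ because $C$ is convex. This means that

$$
\langle\nabla u(x),x-y_1\rangle\ge n\,u(x)\frac{\langle x,x-y_1\rangle}{\|x\|^2}\ge n(1-\kappa)u(x)>2u(x),
$$

a contradiction. Hence $u=0$ on $C$. Since $R$ is arbitrary, the proof is complete. ∎

### 4.2 Proof of Claim 4.5

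We call $(y,\xi)$ a *supporting pair* of a function $J_0$ if $y\in\operatorname{dom}J_0$ and, for some $\sigma\ge0$,

$$
(y'\in\mathcal X)\qquad J_0(y')\ge J_0(y)+\langle\xi,y'-y\rangle-\frac\sigma2\|y'-y\|^2 .
\tag{8}
$$

A blow-up at the origin will reduce Claim 4.5 to the following statement about polynomials.

**Claim 4.6.** Let $J_0$ be proper and lower semicontinuous, with $J_0\ge a\|\cdot\|^2$ for some $a>0$. Let $A$ be symmetric, and let $p$ be a homogeneous polynomial of degree $k\ge2$. Suppose that every supporting pair $(y,\xi)$ of $J_0$ satisfies

$$
\mathcal B_p\big(y,\ y+(sI-A)^{-1}\xi\big)=0
\tag{9}
$$

for all sufficiently large $s$. Then $p=0$.

*Proof of Claim 4.6.* The left-hand side of (9) is rational in $s$, so (9) holds whenever $s$ is not an eigenvalue of $A$. Suppose $p\ne0$. We examine the leading coefficient at a suitable pole.

Let $\lambda$ be the largest eigenvalue of $A$ such that $p$ depends on the component in the corresponding eigenspace $V$. Let $W$ be the sum of the eigenspaces with smaller eigenvalues. Then $p$ is a polynomial $p(v,w)$ in the components $v\in V$ and $w\in W$, and $N:=(\lambda I-A)|_W$ is positive definite.

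Let $m\ge1$ be the degree of $p$ in $v$, and let $p_m$ be the part of $p$ of that degree in $v$. Choose $\eta\in V$ such that $q:=p_m(\eta,\cdot)$ is not identically zero. This is a homogeneous polynomial on $W$ of degree $k-m$.

For $w\in W$, define

$$
e(w):=\min_{y\in\mathcal X}\Big\{J_0(y)-\langle\eta,y\rangle+\frac12\|y_W-w\|_N^2\Big\},
\tag{10}
$$

where $y_W$ is the component of $y$ in $W$. Since $J_0\ge a\|\cdot\|^2$, the minimum is attained, and $e(w)\to+\infty$ as $\|w\|\to\infty$. Moreover, $e$ is continuous because $e-\frac12\|\cdot\|_N^2$ is finite and concave.

Let $y$ be a minimizer in (10), and set $\xi:=\eta+N(w-y_W)$. Then $(y,\xi)$ is a supporting pair. For $s=\lambda+\tau$ with small $\tau>0$, we have

$$
d:=(sI-A)^{-1}\xi=\eta/\tau+d_W,\qquad d_W\to w-y_W\quad(\tau\searrow0).
$$

Equation (9) reads $p(y)-p(y+d)+\langle\nabla p(y+d),d\rangle=0$. Multiply it by $\tau^m$ and let $\tau\searrow0$. Using Euler's identity for $p_m$ in the variable $v$, we obtain

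$$
(m-1)\,q(w)+\langle\nabla q(w),w-y_W\rangle=0 .
\tag{11}
$$

If $m=k$, then $q$ is a nonzero constant, and (11) contradicts $k\ge2$.

Let $m<k$. Replacing $p$ by $-p$ if necessary, we may assume that $q$ takes a positive value. Let $\theta$ maximize $q$ on $\{w\in W\mid\|w\|_N=1\}$. Then $q(\theta)>0$ and $\nabla q(\theta)=(k-m)q(\theta)N\theta$.

For $w=\rho\theta$ with $\rho>0$, equation (11) therefore implies $\langle N\theta,\rho\theta-y_W\rangle\le0$. Keeping the same $y$ as a competitor in (10), we get

$$
\limsup_{\epsilon\searrow0}\frac{e((\rho+\epsilon)\theta)-e(\rho\theta)}{\epsilon}\le\langle N\theta,\rho\theta-y_W\rangle\le0 .
$$

Thus the continuous function $\rho\mapsto e(\rho\theta)$ is nonincreasing on $(0,\infty)$. This contradicts $e(\rho\theta)\to+\infty$. ∎

*Proof of Claim 4.5.* Suppose the claim is false. Let $p\ne0$ be the lowest homogeneous term in the Taylor series of $u$ at the origin, and let $k\ge2$ be its degree. Put $A_i:=\nabla^2F_i(0)$.

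*Step 1: Blow-up of $J$.* By Fact A.3(a), there is a sequence $t_n\searrow0$ such that $J_n(h):=J(t_nh)/t_n^2$ epi-converges to a lower semicontinuous function $J_0$. Quadratic growth and $J_n(0)=0$ give $J_0\ge a\|\cdot\|^2$ and $J_0(0)=0$.

Let $\mathcal C:=\{th\mid t>0,\ h\in\operatorname{int}(\operatorname{dom}J)\}$. In cases (a) and (b), $\mathcal C=\mathcal X$. In case (c), $\mathcal C$ is a nonempty open convex cone. In all cases:

- $\operatorname{dom}J_0\subset\overline{\mathcal C}$ and $\overline{\mathcal C}+\mathcal C\subset\mathcal C$;
- for each $h\in\mathcal C$, we have $t_nh\in\operatorname{dom}J$ for large $n$.

Choose $R$ so small that $J\ge0$ on $\{\|y\|\le3R\}$, and let $L>0$ be a Lipschitz constant of both $\nabla F_i$ on this ball. Let $s>\max\{1/\bar\gamma,1/\gamma_R,2L\}$, $\|x\|\le R$ and $y\in T^i_{1/s}(x)$. Lemma 4.4(b) and $Q_i(y)\le Q_i(0)$ give $(s-L)\|y-x\|^2\le(s+L)\|x\|^2$. Hence

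$$
\|y\|\le3\|x\| .
\tag{12}
$$

*Step 2: Blow-up of the sign conditions.* Let $(y,\xi)$ be a supporting pair of $J_0$ with $\xi\in\mathcal C$, and fix $i\in\{1,2\}$. Take $s$ so large that (12) applies, $M_i:=sI-A_i\succ\sigma I$ for $\sigma$ in (8), and $M_i^{-1}\xi\in\mathcal C$. Then $h:=y+M_i^{-1}\xi$ lies in $\mathcal C$. By (8), $y$ is the unique minimizer of $J_0+\frac12\|\cdot-h\|_{M_i}^2$.

Choose $\zeta_n$ with $t_n\zeta_n\in T^i_{1/s}(t_nh)$. By (12), the sequence $(\zeta_n)$ is bounded. By (6), $\zeta_n$ minimizes

$$
\zeta\mapsto J_n(\zeta)-t_n^{-2}\mathcal B_{F_i}(t_n\zeta,t_nh)+\frac s2\|\zeta-h\|^2 .
$$

The last two terms together converge locally uniformly to $\frac12\|\zeta-h\|_{M_i}^2$. Thus $\zeta_n\to y$ by Fact A.3(b), and Taylor's formula gives $t_n^{-k}\mathcal B_u(t_n\zeta_n,t_nh)\to\mathcal B_p(y,h)$. Applying (7) for $i=1$ and for $i=2$, we conclude that, for all large $s$,

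$$
\mathcal B_p\big(y,y+M_1^{-1}\xi\big)\le0\le\mathcal B_p\big(y,y+M_2^{-1}\xi\big).
\tag{13}
$$

*Step 3: The case $k=2$.* Here (13) reads $p(M_1^{-1}\xi)\le0\le p(M_2^{-1}\xi)$. Multiplying by $s^2$ and letting $s\to\infty$ gives $p(\xi)=0$. Every $\xi\in\mathcal C$ belongs to a supporting pair, since $J_0-\langle\xi,\cdot\rangle$ has a minimizer. So $p$ vanishes on the open set $\mathcal C$, a contradiction.

*Step 4: The case $k\ge3$.* Now $A_1=A_2=:A$, and (13) becomes (9) for every supporting pair with $\xi\in\mathcal C$. In cases (a) and (b), these are all the supporting pairs.

In case (c), $J_n^*(\xi)=J^*(t_n\xi)/t_n^2$ converges locally uniformly to a convex quadratic form $\frac12\langle H\xi,\xi\rangle$. By Fact A.3(c), $J_0$ is the conjugate of this form, so its supporting pairs are exactly the pairs $(H\xi,\xi)$. For these pairs, the left-hand side of (9) is rational in $s$ and polynomial in $\xi$. Thus (9) extends first to all $s$ outside the spectrum of $A$, and then from $\xi\in\mathcal C$ to all $\xi\in\mathcal X$.

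In every case, Claim 4.6 yields $p=0$, a contradiction. ∎

**Example 4.7 (On the hypotheses of Theorem 4.1).**

- (a) *Smoothness of $F$.* Decompose $J=\|\cdot\|$ into $F=t\|\cdot\|$ and $\phi=(1-t)\|\cdot\|$ with $t\in[0,1/2]$. The soft-thresholding formula gives $\mathcal M_\gamma^{F,\phi}(x)=\min\{1,\|x\|/\gamma\}$ for all $\gamma>0$, independently of $t$.
- (b) *The condition at a minimizer.* For $J(x)=x_1^2$ on $\mathbb R^2$, the pairs $(x_1^2,0)$ and $(x_1^2+x_2^2,-x_2^2)$ both have the measure $2|x_1|$ for $\gamma<1/2$.
- (c) *Analyticity in the nonconvex case.* Let $J\in C^\infty$ have a bounded Hessian and a nondegenerate minimizer, and let it be constant on some ball. Let $u\ne0$ be a $C^\infty$ function supported in that ball. For small $\gamma$, the map $\mathrm{Id}-\gamma\nabla J$ is injective and fixes the ball pointwise, and $\operatorname{prox}_{-\gamma u}=(\mathrm{Id}-\gamma\nabla u)^{-1}$. Hence $(J,0)$ and $(J+u,-u)$ both have the measure $\|\nabla J\|$.

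## 5 Concluding remarks

We have shown that the values of the gradient mapping-type stationarity measure encode much more than the stationary points. Under the hypotheses of Section 3, a single stepsize determines either summand from the other. Under those of Section 4, the family of small stepsizes determines the decomposition itself.

Two gaps remain. First, the global form of Theorem 3.2 assumes supercoercivity, whereas boundedness below suffices when $\phi=0$ [9]. We do not know the weakest growth condition for a general $\phi$. Second, Example 4.7 does not decide whether Corollary 4.2 holds for all convex pairs with $F\in C^1$ and a minimizer. Our proof uses both higher smoothness and quadratic growth.

## Appendix A Basic facts on variational analysis

**Fact A.1 (Proximity operator and Moreau envelope).** Let $\phi$ and $\gamma$ satisfy Assumption 1.1(b).

- (a) $\operatorname{prox}_{\gamma\phi}$ is nonempty-valued, locally bounded, outer semicontinuous and monotone [11, Thm. 1.25, Exm. 5.23 and Prop. 12.19].
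- (b) ${}^\gamma\phi$ is locally Lipschitz continuous, with directional derivative $({}^\gamma\phi)'(z;d)=\min_{y\in\operatorname{prox}_{\gamma\phi}(z)}\langle z-y,d\rangle/\gamma$. Moreover, ${}^\gamma\phi\to\phi$ pointwise as $\gamma\searrow0$ [11, Thm. 1.25 and Exm. 10.32].
- (c) If $\phi$ is convex, then ${}^\gamma\phi$ is convex and $C^1$, with $\nabla{}^\gamma\phi=(\mathrm{Id}-\operatorname{prox}_{\gamma\phi})/\gamma$ and $({}^\gamma\phi)^*=\phi^*+\frac\gamma2\|\cdot\|^2$. Furthermore, $\|\nabla{}^\gamma\phi(x)\|\to\operatorname{dist}(0,\partial\phi(x))\in[0,+\infty]$ as $\gamma\searrow0$ [2, Chs. 12, 13 and 23].

**Fact A.2 (Maximum functions [11, Thm. 10.31]).** Let $f(z)=\max_{x\in S}h(x,z)$ on an open set, where $S$ is compact and $h$ and $\nabla_zh$ are jointly continuous. Then $f$ is locally Lipschitz continuous, $\partial_{\rm L}f(z)$ is the convex hull of the gradients $\nabla_zh(x,z)$ at the maximizers $x$, and $f'(z;\cdot)$ is the support function of this set.

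**Fact A.3 (Epi-convergence).**

- (a) Every sequence of functions with $f_n(0)=0$ has an epi-convergent subsequence, and epi-limits are lower semicontinuous [11, Prop. 7.4 and Thm. 7.6].
- (b) Suppose that $f_n$ epi-converges to a proper $f$, and that continuous functions $h_n$ converge locally uniformly to $h$. Then every cluster point of a sequence of minimizers of $f_n+h_n$ minimizes $f+h$ [11, Thms. 7.31 and 7.46].
- (c) For proper lower semicontinuous convex functions, $f_n$ epi-converges to $f$ if and only if $f_n^*$ epi-converges to $f^*$ [11, Thm. 11.34].
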